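# A Short Proof of the Ratio Bound behind Lightweight Two-Party Secure Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kii, Ichikawa, and Miura generate noise for differential privacy by adding $N$ draws from a small table. Their main analytical theorem concerns the unrounded distribution $D(p,N,w)$ on which the table is modeled. It states that, for sufficiently large width $w$, each step away from the origin within the support lowers the probability of the sum by a factor of at most $1/p$. The published proof is written out for $N=2$ and uses a polynomial expansion, a root bound, and Gamma-function asymptotics. We give a short, elementary proof for all $N$ by writing the ratio of consecutive probabilities as a weighted average of explicit numbers. The same argument gives an explicit sufficient width and bounds the ratio in the opposite direction. From the two bounds we derive differential privacy for the unrounded distribution at sufficiently large widths.

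## Keywords

differential privacy, secure sampling, autoconvolution, negative binomial distribution

## 1 Introduction

Two parties who release a joint statistic with differential privacy (DP) would like to add noise that neither of them knows. An oblivious lookup in a public table produces such noise with little computation, but a single lookup needs a very large table when $\delta$ is small.

Kii, Ichikawa, and Miura [4] shrink the table by summing $N$ independent lookups. Privacy then depends on an $N$-fold convolution, which is geometric in its outer tails but complicated in between.

**Prior Works.** The table of [4] is modeled on a distribution $D(p,N,w)$ supported on $\{-w,\dots,w\}$. Theorem 6.2 of that paper bounds the ratio of consecutive probabilities of the sum from above when $w$ is large, and Theorem 6.3 draws the privacy consequence. The proof of the bound expands the convolution for $N=2$ and states that other values of $N$ can be treated similarly.

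**Our Aim.** We seek a proof that treats all $N$ at once without expanding the convolution.

**Our Approach.** Differentiating the generating function expresses the ratio as a weighted average of $2w+1$ explicit numbers. For large $w$, those outside $[p,1/p]$ make an exponentially small contribution. A single term of the average outweighs all of them.

**Our Contribution.** We prove Theorem 6.2 of [4] for every $p\in(0,1)$ and every $N\ge1$. More precisely, the ratio lies in $[p,1/p]$ whenever

$$p^{-(w-2)}\ge\bigl(Nw(2w+1)\bigr)^N,$$

which holds for all sufficiently large $w$. The proof uses the chain rule and elementary inequalities, and it relies on no result of [4]. Under the same condition we obtain the privacy theorem. As a by-product, we show that the ratio bound holds at every width $w\ge1$ exactly when $p^{-2}\ge 2N^2/(N+1)$.

Like Theorems 6.2 and 6.3 of [4], our results concern the unrounded distribution. We do not revisit the rounding algorithm or the two-party protocol.

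**Structure of This Paper.** Section 2 discusses earlier work. Sections 3 and 4 fix notation and state the problem. Section 5 gives the averaging identity and a simple first application. Section 6 proves the main theorem and its privacy consequence, and Section 7 concludes.

## 2 Related Works

**Polynomial-root approach.** The closest work is Appendix A of [4]. For $N=2$, it writes the difference of the two sides of the desired inequality as a polynomial in $1/p$ with one negative coefficient. It then bounds the positive roots by a result of Kioustelidis [5], maximizes that bound over the position, and applies the asymptotics of generalized binomial coefficients. Our proof also ends with a positive term dominating the negative ones, but it needs none of these four steps. We know of no other proof of the theorem.

**Score-function approach.** The idea of averaging is not ours. The score function of an independent sum is classically a conditional expectation of the scores of its summands. Kontoyiannis, Harremoës, and Johnson [6, Section 3.2] prove a discrete version adapted to the Poisson distribution. Our Lemma 5.1 is the analogue for the negative binomial distribution. The derivative identity behind it also underlies De Pril's recursion for convolution powers [1]. What we add is the application to $D(p,N,w)$, including the treatment of the exceptional terms.

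**Other noise constructions.** The exact decomposition of discrete Laplace noise into negative binomial shares is widely used; see Harrison and Manurangsi [3] and the references there. Those shares have unbounded support. Later lookup-based samplers [2, 7] are designed for general target distributions.

## 3 Preliminary

### 3.1 Differential Privacy

**Definition 3.1.** *An integer-valued mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighboring datasets $X\sim X'$ and all $E\subseteq\mathbb Z$,*

$$\Pr[\mathcal M(X)\in E]\le e^{\varepsilon}\Pr[\mathcal M(X')\in E]+\delta. \tag{1}$$

Maximizing over $E$ gives the equivalent hockey-stick formulation used in [4]. The sensitivity of an integer-valued query $q$ is $\max_{X\sim X'}|q(X)-q(X')|$.

### 3.2 The Noise Distribution and Its Autoconvolution

Throughout, $p\in(0,1)$, and $N,w$ are positive integers. Put $r=1/p$, $\alpha=1/N$, and $a_j=\binom{\alpha+j-1}{j}$. Thus

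$$a_0=1,\qquad (j+1)a_{j+1}=(j+\alpha)a_j. \tag{2}$$

**Definition 3.2** ([4, Definition 6.1]). *Let*

$$c_j=c_{2w-j}=a_jr^j\qquad(0\le j\le w), \tag{3}$$

*and let $c_j=0$ outside $\{0,\dots,2w\}$. The distribution $D=D(p,N,w)$ assigns probability $Cc_{w+k}$ to $k\in\mathbb Z$, where $C=1/\sum_jc_j$.*

By (2), $a_j$ is nonincreasing and $ja_j$ is nondecreasing. Since $a_1=1/N$, we get $1/(Nw)\le a_w\le a_j\le1$ for $0\le j\le w$. Hence

$$c_j\ge\frac{r^j}{Nw}\quad(0\le j\le w),\qquad c_j\le\min\{r^j,r^{2w-j}\}\quad(j\in\mathbb Z). \tag{4}$$

Let $G(t)=\sum_jc_jt^j$. We write $f_n$ and $g_n$ for the coefficients of $t^n$ in $G^N$ and $G^{N-1}$, respectively; both vanish for $n<0$. The sum of $N$ independent samples from $D$ has probability mass function

$$Q(k):=P_{D^{*N}}(k)=C^Nf_{Nw-k}. \tag{5}$$

It is symmetric, and it is positive exactly when $|k|\le Nw$.

## 4 Problem Description

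Our goal is to prove, for fixed $p,N$ and all sufficiently large $w$, that

$$p\le\frac{Q(k)}{Q(k+1)}\le r\qquad(0\le k<Nw). \tag{6}$$

By (5), this is the same as $p\le f_{m+1}/f_m\le r$ for $0\le m<Nw$.

The upper bound in (6) is Theorem 6.2 of [4]. We also prove the lower bound, because DP compares neighboring datasets in both orders. The lower bound would follow from unimodality of $Q$, but this cannot be taken for granted. When $r<N$ we have $c_1=r/N<c_0$, so $D$ itself is not unimodal.

## 5 An Averaging Identity

### 5.1 The Ratio as a Weighted Average

Recurrence (2) suggests considering the numbers

$$\rho_j:=\frac{(j+1)c_{j+1}}{(j+\alpha)c_j}\qquad(0\le j\le2w).$$

By (2) and (3),

$$\rho_j=\begin{cases}r, & 0\le j<w,\\[2pt] p\cdot\dfrac{j+1}{j+\alpha}\cdot\dfrac{2w-j}{2w-j-1+\alpha}, & w\le j<2w,\\[6pt] 0, & j=2w.\end{cases} \tag{7}$$

**Lemma 5.1.** *Fix $0\le m<2Nw$, and put $\mu_j=(j+\alpha)c_jg_{m-j}\ge0$ for $0\le j\le 2w$. Then*

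$$\frac{f_{m+1}}{f_m}=\frac{\sum_j\mu_j\rho_j}{\sum_j\mu_j}.$$

*Proof.* Comparing coefficients in $(G^N)'=NG'G^{N-1}$ gives $\sum_j jc_jg_{n-j}=\alpha nf_n$. Taking $n=m$ and $n=m+1$, we obtain

$$\sum_j\mu_j=\alpha mf_m+\alpha f_m=\alpha(m+1)f_m,$$

$$\sum_j\mu_j\rho_j=\sum_j(j+1)c_{j+1}g_{m-j}=\alpha(m+1)f_{m+1}.$$

Divide the second equation by the first. □

If $m<w$, only indices $j<w$ can have positive weight, so the average equals $r$. Since $f_0=1$, we recover the geometric tail observed in [4]:

$$f_m=r^m\qquad(0\le m\le w). \tag{8}$$

### 5.2 A Simple Case: No Condition on the Width

When $r$ is large enough, the lemma solves the problem at once. This case illustrates the method and is not needed for Theorem 6.1.

**Theorem 5.2.** *For fixed $p$ and $N$, inequality (6) holds for every $w\ge1$ if and only if*

$$r^2\ge\frac{2N^2}{N+1}. \tag{9}$$

*Proof.* The two fractions in (7) are at most $2/(1+\alpha)$ and $1/\alpha$, with equality when $j=w=1$. The product of these bounds is $2N^2/(N+1)$.

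If (9) holds, every $\rho_j$ is therefore at most $r$. Lemma 5.1 gives $f_{m+1}\le rf_m$ for $0\le m<2Nw$. The symmetry $f_m=f_{2Nw-m}$ then gives $f_m\le rf_{m+1}$ on the same range.

If (9) fails, then $N\ge2$. Take $w=m=1$. The ratio $f_2/f_1$ is an average of $\rho_0=r$ and $\rho_1>r$ with $\mu_1>0$. Hence $Q(N-2)>rQ(N-1)$. □

## 6 Our Proof of the Main Theorem

### 6.1 Overview of Our Method

For general $r$, some $\rho_j$ with $j$ near $2w$ may exceed $r$, and $\rho_{2w}=0$ is always below $p$. However, $c_j/r^j$ is exponentially small in $w$ once $j>3w/2$, whereas $c_w/r^w$ is at least $1/(Nw)$. For $N\ge2$ and large $w$, the number $\rho_w$ lies strictly between $p$ and $r$, and its term compensates for all the exceptional ones.

### 6.2 The Ratio Bound

**Theorem 6.1.** *Let $p\in(0,1)$ and $r=1/p$. If positive integers $N,w$ satisfy*

$$r^{w-2}\ge\bigl(Nw(2w+1)\bigr)^N, \tag{10}$$

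*then (6) holds. In particular, for every $p$ and $N$, it holds for all sufficiently large $w$.*

*Proof.* Equation (8) settles $m<w$, and with it the case $N=1$. So let $N\ge2$ and $w\le m<Nw$. The right-hand side of (10) is at least $36>e^3$, so

$$w>2,\qquad r\ge e^{3/(w-2)}\ge\frac{w+1}{w-2}. \tag{11}$$

By Lemma 5.1, it suffices to show that both sums

$$\sum_j\mu_j(r-\rho_j)\qquad\text{and}\qquad\sum_j\mu_j(\rho_j-p)$$

are nonnegative. The following three estimates apply to each sum.

*The terms with $j\le3w/2$ are nonnegative.* For $j<w$ we have $\rho_j=r$. For $w\le j\le3w/2$, the two fractions in (7) lie in $[1,\frac{w+1}{w}]$ and $[1,\frac{w}{w-2}]$, respectively. Thus $p\le\rho_j\le1$ by (11).

*The term $j=w$ is at least $r^{m-1}(Nw)^{-N}$.* By (11), $r-\rho_w\ge r-1\ge p/w$. Since $\alpha\le1/2$, we have $(w+\alpha)(w-1+\alpha)\le w^2$, so (7) also gives $\rho_w-p\ge p/w$. Next, write $m-w$ as a sum of $N-1$ integers in $[0,w]$. Keeping only the corresponding product in $g_{m-w}$ and using (4), we get $\mu_w\ge w\,r^m(Nw)^{-N}$. Multiplying by $p/w$ proves the estimate.

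*The terms with $j>3w/2$ have total absolute value at most $(2w+1)^Nr^{m+1-w}$.* For such $j$, (4) gives $c_j\le r^{j-w}$ and $c_{j+1}\le r^{j+1-w}$. Hence, for $\lambda\in\{p,r\}$,

$$\mu_j|\rho_j-\lambda|=\bigl|(j+1)c_{j+1}-\lambda(j+\alpha)c_j\bigr|\,g_{m-j}\le(2w+1)\,r^{m+1-w}\,g_{m-j}\,p^{m-j}.$$

Sum over $j$ and use $\sum_ng_np^n=G(p)^{N-1}\le(2w+1)^{N-1}$, which follows from (4).

Each sum is therefore at least

$$r^{m-1}(Nw)^{-N}-(2w+1)^Nr^{m+1-w},$$

and this is nonnegative by (10). Finally, (10) holds for all large $w$, because its left-hand side grows exponentially in $w$ and its right-hand side polynomially. □

### 6.3 Differential Privacy

We now obtain Theorem 6.3 of [4] with its width hypothesis made explicit. The deduction is the standard one for bounded noise.

**Theorem 6.2.** *Let $q$ be an integer-valued query with sensitivity at most $\Delta\in\mathbb Z_{\ge1}$. Let $\varepsilon>0$ and $p=e^{-\varepsilon/\Delta}$, and assume (9) or (10). If $Z_1,\dots,Z_N$ are independent samples from $D(p,N,w)$, then*

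$$\mathcal M(X)=q(X)+\sum_{i=1}^NZ_i$$

*is $(\varepsilon,\delta)$-DP for every*

$$\delta\ge\delta_w:=\sum_{k=Nw-\Delta+1}^{Nw}Q(k).$$

*Moreover, for $w\ge\Delta$,*

$$\delta_w\le\frac{e^\varepsilon-1}{r-1}\,(Nw\,p^w)^N.$$

*Consequently, for fixed $N$, $\Delta$, and $\varepsilon,\delta>0$, the mechanism is $(\varepsilon,\delta)$-DP for all sufficiently large $w$.*

*Proof.* Put $S=\sum_iZ_i$, and let $s$ be an integer with $|s|\le\Delta$. By Theorem 5.2 or 6.1 and the symmetry of $Q$, the probabilities of adjacent points of the support differ by a factor of at most $r$. For $|k|\le Nw$ it follows that

$$Q(k-s)\le r^{|s|}Q(k)\le e^\varepsilon Q(k),$$

where the left-hand side is zero if $k-s$ lies outside the support. Thus, for every $E\subseteq\mathbb Z$,

$$\Pr[S+s\in E]\le e^\varepsilon\Pr[S\in E]+\Pr[|S+s|>Nw].$$

By symmetry, the last probability equals $\Pr[S>Nw-|s|]$, which is at most $\delta_w$. Taking $s=q(X)-q(X')$ and translating $E$ gives (1).

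For $w\ge\Delta$, equations (5) and (8) give $\delta_w=C^N(r^\Delta-1)/(r-1)$. By (4), $C\le1/c_w\le Nw\,p^w$. This proves the bound on $\delta_w$, which tends to zero as $w\to\infty$. □

The assumption "(9) or (10)" cannot simply be dropped. Suppose that $\Delta=w=1$ and that (9) fails, as it does for $N=2$ and $\varepsilon=0.1$. For $E=\{N-1,N+1\}$, the proof of Theorem 5.2 gives

$$\Pr[S+1\in E]=Q(N-2)+Q(N)>e^\varepsilon\Pr[S\in E]+\delta_1.$$

Theorem 6.3 of [4] should therefore be read as inheriting the large-width assumption of the theorem that precedes it.

## 7 Conclusion

The ratio bound of Kii, Ichikawa, and Miura follows, for every $N$ and all sufficiently large widths, from one averaging identity and a comparison of exponential with polynomial growth. The same proof supplies the opposite bound used in the privacy argument and an explicit sufficient width. We have not optimized condition (10), and we do not determine the smallest admissible width when (9) fails.
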